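# A Threshold of ln n for Clustering Fingerprint Vectors with O(log n) Missing Values, Unless NP Has Quasi-Polynomial Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the problem CMV($p$), one partitions $n$ binary fingerprints, each with at most $p$ missing values, into the fewest clusters of pairwise compatible fingerprints. For $p=O(\log n)$, a greedy algorithm is known to run in polynomial time with approximation ratio $1+\ln n$.

We prove that this ratio is optimal, including its leading constant, unless NP has quasi-polynomial-time algorithms. Under this assumption, for every $\varepsilon>0$ there is a constant $C$ such that CMV($C\ln n$) has no polynomial-time approximation with ratio $(1-\varepsilon)\ln n$. The same construction shows, without any assumption, that the natural linear relaxation has integrality gap at least $(1-\varepsilon)\ln n$ in this range of $p$.

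*Keywords:* Hardness of approximation, oligonucleotide fingerprinting, clustering, missing values, greedy algorithms

## 1 Introduction

This paper concerns the clustering of binarized fingerprints with at most $p$ missing values, abbreviated CMV($p$). In oligonucleotide fingerprinting, a DNA clone is described by the outcomes of $l$ hybridization experiments, some of which are inconclusive. The task is to fill in the missing outcomes for $n$ clones so that as few distinct fingerprints as possible remain. Geometrically, one must pierce $n$ subcubes of $\{0,1\}^l$, each of dimension at most $p$, with the fewest points.

The problem was introduced in (Figueroa, Borneman & Jiang 2004). That paper solves it for $p=1$, proves NP-hardness for $p\ge3$, and gives a $2^p$-approximation. In (Figueroa, Goldstein, Jiang, Kurowski, Lingas & Persson 2005), NP-hardness was extended to $p=2$, and the greedy algorithm that repeatedly removes a largest cluster was analyzed. It has ratio $\min(1+\ln n,\,2+p\ln l)$ and running time $O(nl2^p)$, which is polynomial for $p=O(\log n)$.

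Later, CMV(2) was shown to be APX-hard (Bonizzoni, Della Vedova & Dondi 2005). We know of no stronger published lower bound for $p=O(\log n)$. For unrestricted $p$ the problem contains graph colouring, see for instance (Eiben, Ganian, Kanj, Ordyniak & Szeider 2021), but that reduction uses polynomially many missing values per vector.

For general set cover, the ratio $\ln n$ is optimal unless P = NP (Lund & Yannakakis 1994, Feige 1998, Moshkovitz 2015, Dinur & Steurer 2014). These results do not apply directly to fingerprints, for two reasons. First, the points that cover a fingerprint must form a subcube of logarithmic dimension. Second, a reduction cannot choose which points are available, since every family of pairwise compatible fingerprints is a legal cluster. The closest result on subcubes known to us concerns the dual task of covering points by subcubes. Minimizing a DNF formula on $d$ variables, given its truth table, is hard within $d^{1-\varepsilon}$ unless NP has quasi-polynomial-time algorithms (Khot & Saket 2008).

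Here we show that the greedy ratio is nevertheless optimal. For every $\varepsilon>0$ there is a $C$ such that CMV($C\ln n$) cannot be approximated in polynomial time within $(1-\varepsilon)\ln n$, unless NP has quasi-polynomial-time algorithms. We also obtain an unconditional integrality gap of the same size.

The reduction follows the outline of Lund and Yannakakis and of Feige, which combines a repeated game with partition systems. It also uses standard small-bias and separating families (Naor & Naor 1993, Naor, Schulman & Srinivasan 1995). Three further steps adapt it to fingerprints.

- Answers in the game are hashed to $O(\log n)$ values and masked, so that each element of the partition system becomes a subcube of dimension $O(\log n)$.
- Each intended point is split into $\Lambda$ additive shares, stored in separate blocks. A point with a malformed block is then useful in only one of $\Lambda$ directions.
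- A single gadget would need $\Lambda>\ln n$, which makes the instance too large. We therefore concatenate two gadgets with $\Lambda\approx(\ln n)^{0.7}$ and prove that the penalties for malformed points multiply.

The paper is organized as follows. Section 2 fixes the terminology. Section 3 presents the game and the hash functions. Section 4 constructs and analyzes the gadget. Section 5 combines two gadgets and proves both theorems.

## 2 Definitions

A *fingerprint* is a vector over $\{0,1,N\}$, where $N$ marks a missing value. Two fingerprints are *compatible* if no position holds 0 in one and 1 in the other. A $0$–$1$ vector *resolves* a fingerprint $f$ if it agrees with $f$ wherever $f$ is not $N$.

**Definition 1** An instance of *CMV($p$)* is a set $F$ of $n$ fingerprints of length $l$, each with at most $p$ symbols $N$. The goal is to partition $F$ into the minimum number $\mathrm{opt}(F)$ of clusters of pairwise compatible fingerprints.

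Pairwise compatible fingerprints are resolved by a common vector, which can be chosen position by position. Thus $\mathrm{opt}(F)$ is the least size of a set of $0$–$1$ vectors such that every fingerprint in $F$ is resolved by one of them.

**Definition 2** A *fractional clustering* of $F$ gives nonnegative weights to the $0$–$1$ vectors so that the vectors resolving any one fingerprint have total weight at least 1. Its minimum total weight is denoted by $\mathrm{opt}^*(F)$.

We always have $\mathrm{opt}(F)\le(1+\ln n)\,\mathrm{opt}^*(F)$ (Lovász 1975). We write $[D]=\{1,\dots,D\}$ and $\zeta=\exp(2\pi\sqrt{-1}/3)$. The class QP consists of the problems solvable in deterministic time $2^{(\log n)^{O(1)}}$.

## 3 A colouring game and its hash functions

We rely on two published results.

**Fact A** (Feige, Halldórsson, Kortsarz & Srinivasan 2002, building on Petrank 1994) *There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a $\gamma$ fraction of the edges monochromatic.*

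We may assume $\gamma\le1/5$. Graphs of the second kind are called *far*.

**Fact B** (Raz 1998) *If a two-prover one-round game has value at most $1-\gamma'<1$, then its $k$-fold parallel repetition has value at most $2^{-c_0k}$, where $c_0>0$ depends only on $\gamma'$ and the sizes of the answer sets.*

Let $G$ be a 5-regular graph on $n_0$ vertices. Put
$$t=\lceil(\ln n_0)^{20}\rceil,\qquad k=\lceil(\ln t)^3\rceil,\qquad L=\lceil t^{0.1}\rceil,\qquad \Lambda=\lceil t^{0.7}\rceil .$$
The final instance will have $\ln n$ close to $t$. Throughout, $n_0$ is sufficiently large, and asymptotic notation refers to $n_0\to\infty$.

Form a 7-regular bipartite multigraph $H$ with a left vertex $a'$ and a right vertex $a''$ for each vertex $a$ of $G$. Every edge of $H$ has a *shift* $w\in\mathbb Z_3$.

- For each ordered pair $(a,b)$ of adjacent vertices of $G$, there is an edge $a'b''$ with shift 0.
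- For each vertex $a$ of $G$, there are two edges $a'a''$, with shifts 1 and 2.

A colouring of $H$ by $\mathbb Z_3$ *satisfies* an edge if the right colour minus the left colour differs from the shift. The six satisfying pairs of colours are $(\alpha,\ \alpha+w+(-1)^\eta)$, where $(\alpha,\eta)\in\mathbb Z_3\times\mathbb Z_2$.

Let $U$ be the set of $k$-tuples of edges of $H$, and $V$ the set of $k$-tuples of its vertices. We call $u\in U$ and $v\in V$ *incident* if $v_i$ is an end of $u_i$ for every $i$. If $v$ is uniform and $u$ is uniform among the tuples incident with it, then $u$ is uniform in $U$.

The *labels* are the elements $a=(\alpha_i,\eta_i)_{i\in[k]}$ of the group $\Sigma=(\mathbb Z_3\times\mathbb Z_2)^k$. Let $\rho$ equal 0 on left vertices and 1 on right vertices. A label $a$ of $u$ gives an incident tuple $v$ the colours
$$\pi_{u,v}(a)=\pi_v(a)+w_{u,v}\in\mathbb Z_3^k,$$
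where
$$\pi_v(a)_i=\alpha_i+\rho(v_i)(-1)^{\eta_i},\qquad (w_{u,v})_i=\rho(v_i)\,w(u_i).$$

**Lemma 1** *There is an absolute constant $c_0>0$ with the following properties.*

*(a) If $G$ is 3-colourable, there are maps $a^*:U\to\Sigma$ and $b^*:V\to\mathbb Z_3^k$ with $\pi_{u,v}(a^*(u))=b^*(v)$ for all incident $u,v$.*

*(b) Suppose that $G$ is far. For any sets $A(u)\subseteq\Sigma$ of size at most $K$ and $B(v)\subseteq\mathbb Z_3^k$ of size at most $K'$, a random incident pair satisfies*
$$\Pr\big[\pi_{u,v}(A(u))\cap B(v)\ne\emptyset\big]\le KK'\,2^{-c_0k}.$$

**Proof:** For (a), give $a'$ and $a''$ the colour of $a$. This satisfies every edge of $H$.

For (b), take any colouring of $H$ and give each vertex $a$ of $G$ the colour of $a'$. If $ab$ is monochromatic, then $a'b''$ or one of the two edges $b'b''$ is unsatisfied. Each edge of $H$ is charged at most five times in this way. Hence at least $\gamma n_0/2$ of the $7n_0$ edges of $H$ are unsatisfied.

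Consider the game in which one player names a satisfying pair for a random edge, the other colours a random end of that edge, and they win if they agree. Its value is at most $1-\gamma/28$. By Fact B, its $k$-fold repetition has value at most $2^{-c_0k}$. Players who answer with random members of $A(u)$ and $B(v)$ win with probability at least $1/(KK')$ whenever the event in (b) occurs. □

Fix a constant $\delta\in(0,1/2)$ so small that at most $2^{c_0k/2}$ vectors of $\mathbb Z_3^k$ have at most $\delta k$ nonzero entries. Call these vectors *sparse*. Put
$$\kappa=\delta/15,\qquad\theta=t^{-\kappa}.$$
By the inequality of Hoeffding (1963), the average of $L$ independent complex random variables of modulus 1 differs from its expectation by more than $\theta/2$ with probability at most
$$4\exp(-L\theta^2/16)\le4\exp(-t^{1/30}/16).\tag{1}$$

**Lemma 2** *In time $2^{O(t)}$ one can find $\varphi_1,\dots,\varphi_L\in\mathbb Z_3^k$, each with at most $0.1\log_3t$ nonzero entries, such that every $b\in\mathbb Z_3^k$ that is not sparse satisfies*
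$$\Big|\frac1L\sum_{h=1}^L\zeta^{\langle\varphi_h,b\rangle}\Big|\le\theta .$$

**Proof:** Let $s_0=\lfloor0.1\log_3t\rfloor$. Choose the $\varphi_h$ independently, each as a sum of $s_0$ independent terms, where a term is a uniformly random unit vector times a uniform element of $\mathbb Z_3$.

The expectation of $\zeta^{\langle\varphi_h,b\rangle}$ is the fraction of zero entries of $b$, raised to the power $s_0$. If $b$ is not sparse, this is at most $(1-\delta)^{s_0}\le2t^{-\delta/11}\le\theta/2$. By (1) and a union bound over the $3^k$ vectors $b$, a suitable family exists. It is found by trying all $3^{kL}$ families. □

## 4 The fingerprint gadget

The gadget has two integer parameters $R=3^m$ and $D\ge2$, subject to
$$R\le t^2,\qquad 9^D\le t^{\kappa/2}.$$
We first describe a set system and then represent it by fingerprints.

**Tokens and tests.** Identify $U$ with a cyclic group. A *token* is an element $g=(u,\tau,\nu,a)$ of the abelian group
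$$\Gamma=U\times\mathbb Z_3^L\times\mathbb Z_3^m\times\Sigma .$$
We call $(u,\tau)$ its *prover*, $(u,\tau,\nu)$ its *name*, and $a$ its *label*. There are $M=|U|3^L$ provers and $MR$ names. Note that $\ln|\Gamma|=O(t^{0.1})$.

A random *test* is chosen as follows.

1. Choose $v\in V$ uniformly.
2. Independently for each $d\in[D]$, choose a prover $(u^d,\tau^d)$ uniformly among those for which $u^d$ is incident with $v$.
3. Choose $h_1,\dots,h_m\in[L]$ and $c\in\mathbb Z_3^m$ uniformly and independently.

The test defines three maps with values in $\mathbb Z_3^m$:
$$\Phi(b)=(\langle\varphi_{h_j},b\rangle)_{j\in[m]},\qquad \tau[h]=(\tau_{h_j})_{j\in[m]},$$
$$\Psi(u,\tau,\nu,a)=\nu+\tau[h]+\Phi(\pi_v(a)).$$
For $r\in\mathbb Z_3^m$ and $d\in[D]$, put
$$\nu(r,d)=c-r-\tau^d[h]+\Phi(w_{u^d,v}).\tag{2}$$
The *slot* $(r,d)$ consists of the tokens $g$ that have name $(u^d,\tau^d,\nu(r,d))$ and satisfy $\Psi(g)=c$. For a token with this name and with label $a$, (2) gives
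$$\Psi(g)=c\iff\Phi(\pi_{u^d,v}(a))=r.\tag{3}$$
The $D$ slots with the same $r$ form a *column*. A *transversal* $x:\mathbb Z_3^m\to[D]$ *selects* the slot $(r,x(r))$ in each column.

The component $\nu$ allows a single equation $\Psi=c$ to express a different condition on the label in each column. The component $\tau$ scrambles the correspondence between names and columns.

**Encoding a token.** We need a *separating code* for the provers. This is a binary code in which any two disjoint nonempty sets of at most $D$ provers have a position where the first set has only 0 and the second has only 1.

A random position separates a given pair of sets with probability at least $4^{-D}$, and there are at most $M^{2D}$ pairs. Hence $\lfloor2D4^D\ln M\rfloor+1\le t^{0.2}$ positions suffice. The method of conditional expectations finds such a code in time $M^{O(D)}$.

The binary string $\mathrm{enc}(g)$ of a token $g=(u,\tau,\nu,a)$ has four parts.

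- The *name part* has one position for each name. It holds 1 at the name of $g$ and 0 elsewhere.
- The *prover part* is the codeword of $(u,\tau)$.
- The *label part* spells out $a$ in $3k$ bits.
- The *hash part* has an entry for every $j\in[m]$, every $h\in[L]$, and every map $\mu$ from the support of $\varphi_h$ to $\mathbb Z_3$. This entry, written in two bits, is
$$\nu_j+\tau_h+\sum_{i\in\operatorname{supp}\varphi_h}\varphi_{h,i}\big(\alpha_i+\mu_i(-1)^{\eta_i}\big)\in\mathbb Z_3 .$$

The map enc is injective. Its hash part has at most $2mL\,t^{0.1}$ bits, so the last three parts together have at most $t^{1/4}$ bits.

The maps $\mu$ make the encoding compatible with translations. Fix a test and a token $\sigma=(u^0,\tau^0,\nu^0,(\alpha^0,\eta^0))$, and take $\mu_i=\rho(v_i)(-1)^{\eta_i^0}$. Then, for every token $g$,
$$\Psi(g+\sigma)_j=\big(\text{entry }(j,h_j,\mu)\text{ of }\mathrm{enc}(g)\big)+\nu^0_j+\tau^0_{h_j}+\langle\varphi_{h_j},\alpha^0\rangle .\tag{4}$$

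**The fingerprints.** Vectors in the gadget consist of $\Lambda$ blocks, each as long as an encoding. A $0$–$1$ vector is *proper* if every block encodes a token, and *improper* otherwise. The *sum* of a proper vector is the sum of its $\Lambda$ tokens.

A *line* consists of an index $q\in[\Lambda]$ and a token for every block other than $q$. A proper vector is *on* the line if its blocks other than $q$ encode these tokens. Every element of $\Gamma$ is the sum of exactly one proper vector on the line.

A random *frame* $\Omega$ consists of a uniformly random line and an independent random test. The slot $(r,d)$ of $\Omega$ is the set of proper vectors on the line whose sum belongs to the slot $(r,d)$ of the test.

Given a frame $\Omega$ and a transversal $x$, we define a fingerprint $f(\Omega,x)$. Its blocks other than $q$ are the encodings of the tokens of the line. Let $\sigma$ be the sum of these $\Lambda-1$ tokens. Block $q$ is filled in as follows.

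- In the name part, subtract the name of $\sigma$ from the name of each selected slot. Put $N$ at the resulting positions and 0 elsewhere.
- In the prover part, subtract the prover of $\sigma$ from each of the $D$ provers of the test. Keep the bits on which the resulting $D$ codewords agree, and put $N$ elsewhere.
- In the label part, put $N$ everywhere.
- In the hash part, give the $m$ entries appearing in (4) the values that express $\Psi(g+\sigma)=c$. Put $N$ elsewhere.

This fingerprint has at most $R+t^{1/4}$ missing values. We say that $\Omega$ *catches* a vector if that vector resolves $f(\Omega,x)$ for some transversal $x$. Put
$$T=MR\,|\Gamma|^{\Lambda-1}.$$

**Lemma 3**

*(a) A proper vector resolves $f(\Omega,x)$ if and only if it belongs to a slot of $\Omega$ selected by $x$.*

*(b) For each proper vector, the expected number of slots of a random frame that contain it is $D/T$.*

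*(c) Each improper vector is caught by a random frame with probability at most $D^2/(\Lambda T)$.*

*(d) If $G$ is 3-colourable, there is a set of $T$ proper vectors such that every $f(\Omega,x)$ is resolved by one of them.*

**Proof:** (a) The vector must be on the line. Let its block $q$ be $\mathrm{enc}(g)$, so that its sum is $g+\sigma$. The name part is resolved exactly when $g+\sigma$ has the name of a selected slot. In that case the prover part is resolved as well. By (4), the hash part is resolved exactly when $\Psi(g+\sigma)=c$.

(b) The vector is on the line with probability $|\Gamma|^{1-\Lambda}$. Let $g$ be its sum and fix $d$. The map $r\mapsto\nu(r,d)$ is a bijection. So $g$ lies in exactly one slot $(r,d)$ if its prover is $(u^d,\tau^d)$ and $\Psi(g)=c$, and in none otherwise. The first condition has probability $1/M$. Given all choices except $c$, the second has probability $1/R$. Summing over $d$ gives $D/T$.

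(c) Some block of the vector is not an encoding. The vector can be caught only if this is block $q$ and the line matches all the other blocks. This has probability at most $1/(\Lambda|\Gamma|^{\Lambda-1})$.

Fix that line. Suppose the vector resolves the prover parts arising from two tests. By the separating property, these tests share a prover. Hence there is a set of at most $D$ provers that meets every test whose prover part is resolved. Each prover of a random test is uniform, so the test meets this set with probability at most $D^2/M$.

Once all choices except $c$ are fixed, the vector resolves the hash part for at most one of the $R$ values of $c$. Multiplying the three bounds proves (c).

(d) Take the proper vectors whose sum has the form $(u,\tau,\nu,a^*(u))$, with $a^*$ from Lemma 1. There are $T$ of them. Given $\Omega$ and $x$, put $r=\Phi(b^*(v))$ and $d=x(r)$. By (3), the slot $(r,d)$ of the test contains the token $(u^d,\tau^d,\nu(r,d),a^*(u^d))$. Now apply (a). □

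The solution in (d) meets every slot of one column of each frame. The next lemma shows that, when $G$ is far, a small set rarely meets many slots of any column.

**Lemma 4** *Suppose that $G$ is far. Let $Z$ be a set of proper vectors, let $s\in[D]$, and let $1\le\ell\le t^2$. The probability that a random frame has a column in which at least $s$ slots meet $Z$ is at most*
$$\frac{|Z|}{\ell T}+2R\Big(\frac{eD\ell}{sR}\Big)^s+o(1),$$
*where the term $o(1)$ does not depend on $Z$, $s$ or $\ell$.*

**Proof:** Given the line, let $Y$ be the set of sums of the members of $Z$ on it. Let $Y(u,\tau)$ consist of the tokens in $Y$ with prover $(u,\tau)$, and write $Y_d=Y(u^d,\tau^d)$. Put $K=DR\ell\le t^5$. Let $A(u,\tau)$ be the set of labels occurring in $Y(u,\tau)$ if $|Y(u,\tau)|\le K$, and the empty set otherwise.

We use three conditions, none of which involves $c$ or $h_1,\dots,h_m$.

*Condition 1: $\sum_d|Y_d|\le K$.*

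The expectation of this sum is $D|Z|/(M|\Gamma|^{\Lambda-1})=DR|Z|/T$. By Markov's inequality, the condition fails with probability at most $|Z|/(\ell T)$.

*Condition 2: no vector $\sum_{d\in S}\lambda_d\,\pi_{u^d,v}(a^d)$ is sparse, where $\emptyset\ne S\subseteq[D]$, $\lambda_d=\pm1$ and $a^d\in A(u^d,\tau^d)$.*

Fix the line, and consider violations in which the largest member of $S$ is a given $d$. Conditional on $v$, the earlier provers are independent of $(u^d,\tau^d)$. We may therefore draw them in advance for every $v$, and fix these choices together with $\tau^d$.

Let $B(v)$ consist of the vectors obtained from a sparse vector by adding, for each $d'<d$, at most one term $\pm\pi_{u^{d'},v}(a)$ with $a\in A(u^{d'},\tau^{d'})$. Then $|B(v)|\le(2K+1)^D2^{c_0k/2}$. A violation implies that $\pi_{u^d,v}(A(u^d,\tau^d))$ meets $B(v)$. By Lemma 1(b) and a union bound over $d$, the condition fails with probability at most
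$$DK(2K+1)^D2^{-c_0k/2}.$$
This is $o(1)$, because $D\ln(2K+1)=O(\ln^2t)$ and $k\ge\ln^3t$.

*Condition 3: for every nonzero $\lambda\in\mathbb Z_3^D$ and every $b\in\mathbb Z_3^k$,*
$$\Big|\frac1L\sum_{h=1}^L\zeta^{\sum_d\lambda_d\tau^d_h+\langle\varphi_h,b\rangle}\Big|\le\theta .$$

For fixed $\lambda$ and $b$, the summands are independent and have mean zero. By (1) and a union bound over at most $3^{D+k}$ pairs, the condition fails with probability $o(1)$.

Now fix a line, a tuple $v$ and provers satisfying all three conditions, and fix $c$. Only $h_1,\dots,h_m$ remain random. Consider a column $r$, a set $S\subseteq[D]$ of size $s$, and a token $(u^d,\tau^d,\nu^d,a^d)\in Y_d$ for each $d\in S$. By Condition 1, $a^d\in A(u^d,\tau^d)$.

For $h\in[L]$, define
$$\xi(h)=\Big(\tau^d_h-\langle\varphi_h,w_{u^d,v}\rangle,\ \ \langle\varphi_h,\pi_{u^d,v}(a^d)\rangle\Big)_{d\in S}\in\mathbb Z_3^{2s}.$$
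By (2) and (3), the chosen tokens lie in their slots $(r,d)$ only if
$$\xi(h_j)=(c_j-r_j-\nu^d_j,\ r_j)_{d\in S}\qquad\text{for all }j\in[m].\tag{5}$$

For uniform $h$, every nontrivial character of $\xi(h)$ has expectation of modulus at most $\theta$. If the character involves the first member of some pair, this is Condition 3. Otherwise it follows from Condition 2 and Lemma 2. By Fourier inversion, $\xi(h)$ takes any given value with probability at most $9^{-s}+\theta$. Thus (5) has probability at most
$$(9^{-s}+\theta)^m\le R^{-2s}(1+t^{-\kappa/2})^m\le2R^{-2s}.$$

There are $R$ columns, and at most $(\sum_d|Y_d|)^s/s!\le(eK/s)^s$ choices of $S$ and the tokens. A union bound gives the middle term of the lemma. □

## 5 The inapproximability of CMV($p$)

In this section we concatenate two gadgets. The second one supplies the factor $\ln n$. The first contributes little to the size of the instance, and prevents a solution from relying on improper vectors of the second.

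**Theorem 1** *For every $\varepsilon>0$ there is a constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates CMV($C\ln n$) with ratio $(1-\varepsilon)\ln n$. This holds even for fingerprints of length $n^{o(1)}$.*

**Proof:** We assume $\varepsilon<1/5$ and prove the statement for the ratio $(1-5\varepsilon)\ln n$, which suffices. Put
$$D_1=\lceil1/\varepsilon\rceil,\qquad D_2=\lfloor(\kappa/2)\log_9t\rfloor,\qquad C_0=2eD_1\varepsilon^{-2}\,9^{4/(\varepsilon\kappa)}.$$
Let $R_1$ and $R_2$ be the powers of 3 with
$$t^{0.9}\le R_1<3t^{0.9},\qquad C_0t\le R_2<3C_0t .$$
We use the gadgets with parameters $(R_1,D_1)$ and $(R_2,D_2)$, and denote their values of $T$ by $T_1$ and $T_2$.

A *box* is a set of transversals of the second gadget, specified by a set of allowed slots in each column. Its *volume* is the fraction of all transversals that it contains. The instance is built as follows.

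```
Algorithm  Construction of F
1    X := ∅;  F := ∅
2    while some box of volume ≥ exp(−t) is disjoint from X do
2.1      add to X a transversal lying in the largest number of such boxes
     endwhile
3    for all frames Ω1 and transversals x1 of the first gadget do
3.1      for all frames Ω2 of the second gadget and all x2 ∈ X do
3.1.1        insert the concatenation f(Ω1,x1) f(Ω2,x2) into F
         endfor
     endfor
End  Construction of F
```

*Size.* There are at most $2^{D_2R_2}$ boxes. By averaging, each execution of line 2.1 hits at least an $e^{-t}$ fraction of the boxes still to be hit. Hence $|X|\le\lceil e^tD_2R_2\rceil$.

Each gadget has $\exp(O(t^{0.8}))$ frames, and the first has $\exp(O(t^{0.9}))$ transversals. Therefore $|F|\le e^{t+o(t)}$. The fingerprints have length $\exp(O(t^{0.1}))$ and at most $R_1+R_2+2t^{1/4}\le4C_0t$ missing values. The construction takes time $2^{O(t\log t)}$, which is quasi-polynomial in $n_0$.

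*The colourable case.* Concatenating the two solutions from Lemma 3(d) in all possible ways gives
$$\mathrm{opt}(F)\le T_1T_2.\tag{6}$$

*The far case.* Put $\beta=(1-\varepsilon)^3t$. We prove that
$$\mathrm{opt}(F)>\beta\,T_1T_2.\tag{7}$$
Let $Z$ be any set of at most $\beta T_1T_2$ binary vectors, each written as a pair $(y_1,y_2)$. We shall find a fingerprint of $F$ that no member of $Z$ resolves.

Choose independent random frames $\Omega_1,\Omega_2$ of the two gadgets. Define
$$Z_1=\{y_1\text{ proper}:(y_1,y_2)\in Z\text{ for some improper }y_2\text{ caught by }\Omega_2\},$$
$$Z_2=\{y_2\text{ proper}:(y_1,y_2)\in Z\text{ for some }y_1\text{ caught by }\Omega_1\}.$$
The set $Z_1$ is independent of $\Omega_1$, and $Z_2$ is independent of $\Omega_2$. Since $D_1^2\le\Lambda$, Lemma 3 gives
$$\mathbb E|Z_1|\le tT_1D_2^2/\Lambda,\qquad\mathbb E|Z_2|\le tT_2D_1 .$$

For a proper vector $y_i$ of gadget $i$, let $W_i(y_i)$ be the number of slots of $\Omega_i$ containing it, divided by $D_i$. For an improper $y_1$, let $W_1(y_1)$ be 1 if $\Omega_1$ catches it and 0 otherwise. For an improper $y_2$, let $W_2(y_2)=0$. By Lemma 3, $\mathbb E\,W_i(y_i)\le1/T_i$ in every case.

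Consider the following four events.

*(E1) No $(y_1,y_2)\in Z$ has both components improper and caught by their respective frames.*

By Lemma 3(c), this fails with probability at most $tD_1^2D_2^2/\Lambda^2=o(1)$.

*(E2) In each column of $\Omega_1$, at most one slot meets $Z_1$.*

Apply Lemma 4 with $s=2$ and $\ell=t^{0.4}$, and average over $\Omega_2$. The probability of failure is at most
$$\frac{t^{0.6}D_2^2}{\Lambda}+O\Big(\frac{t^{0.8}}{R_1}\Big)+o(1)=o(1).$$

*(E3) In each column of $\Omega_2$, fewer than $\varepsilon D_2$ slots meet $Z_2$.*

Apply Lemma 4 with $s=\lceil\varepsilon D_2\rceil$ and $\ell=2D_1t/\varepsilon$, and average over $\Omega_1$. The first term is at most $\varepsilon/2$. By the choice of $C_0$, we have $eD_2\ell/(sR_2)\le9^{-4/(\varepsilon\kappa)}$. So the second term is at most $2R_2\,9^{-4D_2/\kappa}=O(1/t)$. The probability of failure is at most $\varepsilon/2+o(1)$.

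*(E4) $\sum_{(y_1,y_2)\in Z}W_1(y_1)W_2(y_2)\le\beta/(1-\varepsilon)$.*

The frames are independent, so the sum has expectation at most $\beta$. By Markov's inequality, the event fails with probability at most $1-\varepsilon$.

The four failure probabilities add up to at most $1-\varepsilon/2+o(1)<1$. Fix frames for which all four events hold.

Choose $x_1$ by selecting, in each column of $\Omega_1$, a uniformly random slot disjoint from $Z_1$. By (E2), each column offers at least $D_1-1\ge(1-\varepsilon)D_1$ choices. Hence any vector $y_1$, proper or not, resolves $f_1=f(\Omega_1,x_1)$ with probability at most $W_1(y_1)/(1-\varepsilon)$. By (E4), we can fix such an $x_1$ with
$$\sum_{\substack{(y_1,y_2)\in Z\\ y_1\text{ resolves }f_1}}W_2(y_2)\le\frac{\beta}{(1-\varepsilon)^2}=(1-\varepsilon)t.\tag{8}$$

Let $Z'$ be the set of proper vectors $y_2$ occurring in this sum, and let $\varepsilon_r$ be the fraction of the slots in column $r$ of $\Omega_2$ that meet $Z'$. Since $Z'\subseteq Z_2$, event (E3) gives $\varepsilon_r<\varepsilon$. By (8), $\sum_r\varepsilon_r\le(1-\varepsilon)t$. The transversals that select only slots disjoint from $Z'$ therefore form a box of volume
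$$\prod_r(1-\varepsilon_r)\ge\exp\Big(-\sum_r\frac{\varepsilon_r}{1-\varepsilon}\Big)\ge e^{-t}.$$
This box contains some $x_2\in X$. Put $f_2=f(\Omega_2,x_2)$, so that $f_1f_2\in F$.

Suppose that $(y_1,y_2)\in Z$ resolves $f_1f_2$. There are three cases.

*Case 1: $y_2$ is proper.* Then $y_2\in Z'$. By Lemma 3(a) it lies in a slot selected by $x_2$, contrary to the choice of $x_2$.

*Case 2: $y_2$ is improper and $y_1$ is proper.* Then $y_1\in Z_1$. It lies in a slot selected by $x_1$, contrary to the choice of $x_1$.

*Case 3: both are improper.* This contradicts (E1).

Thus (7) holds.

*The ratio.* We pad $F$ to exactly $n=\lceil e^{(1+\varepsilon)t}\rceil$ fingerprints. Append $1+\lceil\log_2n\rceil$ positions, all equal to 0 in the old fingerprints. The new fingerprints have 0 in the old positions, 1 in the first new position, and distinct words over $\{0,N\}$ in the remaining positions. They are compatible with each other and with no old fingerprint, so the optimum increases by exactly 1. The padded instance has length $n^{o(1)}$ and at most $C\ln n$ missing values per fingerprint, where $C=4C_0$.

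Run an algorithm with ratio $(1-5\varepsilon)\ln n$ on this instance. If $G$ is 3-colourable, then by (6) the number of clusters it returns is at most
$$(1-5\varepsilon)(\ln n)(T_1T_2+1)<(1-3\varepsilon)\,t\,T_1T_2\le\beta T_1T_2 .$$
If $G$ is far, then by (7) it returns more than $\beta T_1T_2$ clusters. A polynomial-time algorithm with this ratio would thus solve the problem of Fact A in quasi-polynomial time, giving $\mathrm{NP}\subseteq\mathrm{QP}$. □

The fractional optimum of our instances is small whether or not $G$ is colourable. This gives a bound that needs no complexity assumption.

**Theorem 2** *For every $\varepsilon>0$ there are a constant $C$ and instances $F$ of CMV($C\ln n$), with $n$ arbitrarily large, such that $\mathrm{opt}(F)\ge(1-\varepsilon)(\ln n)\,\mathrm{opt}^*(F)$.*

**Proof:** Let $G$ be a disjoint union of copies of $K_6$. Every 3-colouring leaves at least 3 of the 15 edges of each copy monochromatic. So $G$ is far, and (7) holds.

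Each map $\pi_{u,v}$ is $2^k$-to-one onto $\mathbb Z_3^k$. By (3), a slot in column $r$ has $2^k|\Phi^{-1}(r)|$ members, and slots in different columns are disjoint. Hence every fingerprint of a gadget is resolved by exactly $6^k=|\Sigma|$ proper vectors. The gadget has $|\Gamma|^\Lambda=T|\Sigma|$ proper vectors in all.

Give weight $|\Sigma|^{-2}$ to every concatenation of two proper vectors, and weight 1 to a vector resolving the padding. This is a fractional clustering of total weight $T_1T_2+1$. By the last calculation in the proof of Theorem 1, the gap exceeds $(1-5\varepsilon)\ln n$. Rescaling $\varepsilon$ completes the proof. □

## 6 Concluding remarks and open problems

Theorem 1 and the greedy algorithm of (Figueroa et al. 2005) together show that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, the approximation threshold of CMV($p$) for $p=O(\log n)$ is $\ln n$. In this range, the subcube structure of fingerprints gives no asymptotic advantage in approximation ratio over general set cover. The proof leaves the following questions.

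1. Does Theorem 1 hold assuming only $\mathrm P\ne\mathrm{NP}$? Both the parallel repetition and the splitting of tokens into shares make our reduction superpolynomial.

2. Our constant $C$ grows exponentially in $1/\varepsilon$. Does a single constant work for every $\varepsilon$? Does the threshold remain $\ln n$ for some $p=o(\log n)$?

3. What ratio can be achieved in polynomial time when $p$ grows slightly faster than $\log n$, so that the resolving vectors of a fingerprint can no longer be listed?
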